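# Uncoordinated Stepsizes in Aggregative Games on Directed Communication Graphs

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We study the gradient method of Arefizadeh and Nedić for aggregative games with compact convex strategy sets on a fixed strongly connected digraph. Their convergence theorem requires one stepsize sequence shared by all players. We let each player use its own vanishing, nonsummable sequence. The cumulative stepsizes of two players trace a curve in the plane. If the bending of every such curve over unit windows tends to zero, the iterates converge in every strictly monotone game, with no Lipschitz or square-summability condition. The stepsizes may decay at different orders, and their ranking may change infinitely often. Conversely, if the bending of one curve does not tend to zero on average, the method fails in a smooth strongly monotone game. For players of comparable speeds, the averaged condition is necessary and sufficient for convergence in all strongly monotone games with Lipschitz gradients.**

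*Index Terms*— **aggregative games; Nash equilibrium seeking; directed networks; uncoordinated stepsizes**

## I. Introduction

The cost of a player in an aggregative game depends on its own decision and on the sum of all decisions. When no central unit announces this sum, the players have to estimate it over a network. Koshal, Nedić and Shanbhag [2] combined such estimates with projected gradient steps on undirected graphs. Arefizadeh and Nedić [1] extended the method to directed graphs. They proved convergence for strictly monotone games whose gradients are Lipschitz in the aggregate, when all players use the same nonincreasing, nonsummable, square-summable stepsizes.

Other studies treat asynchronous communication [3], linear convergence under strong monotonicity [4], and rates for merely monotone games [5] or time-varying networks [6]. We are concerned with a different hypothesis of [1], the common stepsize, which is hard to enforce among noncooperative players.

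Several departures from a common stepsize are understood. Constant ratios can be absorbed in a weighted norm, an idea going back to Rosen [7]. Kannan and Shanbhag [8] allow stepsizes whose discrepancies decay fast enough. In stochastic approximation, Borkar treats clocks with limiting relative rates [9] and two separated time scales [10], and Leslie and Collins [11] treat a fixed hierarchy of scales. Perkins and Leslie [12] allow varying rates, but convergence then rests on a differential inclusion whose stability does not follow from monotonicity. Player-specific adaptive rates are available for optimistic methods in smooth games [13]. We know of no earlier result that characterizes the stepsize profiles for which plain gradient play converges.

For vanishing, nonsummable stepsizes and compact convex strategy sets, we prove three results about the method of [1].

1. It converges in every strictly monotone game if the *bending* (7) of each pair of players tends to zero (Theorem 1). This contains the theorem of [1]. It also covers the rules $c_ik^{-p_i}$ with arbitrary $c_i>0$ and $p_i\in(0,1]$, and stepsize ratios that oscillate between $0$ and $\infty$.
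2. It fails in some strongly monotone game whenever the bending of a pair does not tend to zero on average (Theorem 2). This can happen even if every player meets the stepsize conditions of [1] and all ratios are arbitrarily close to one.
3. For comparable speeds, the averaged condition exactly characterizes convergence in all strongly monotone games with Lipschitz gradients (Theorem 3).

For strictly monotone games our sufficient and necessary conditions do not coincide: the latter permits bending on a set of times of density zero.

The first proof uses the elimination of fast variables familiar from [10], [11]. The second is inspired by spectral theory, namely Borg's theorem that a nonconstant periodic potential has an instability interval [14], the Krein–de Branges formula for exponential type, and the Szegő theorem for strings of Bessonov and Denisov [15]. Bounding growth rates from below by subharmonicity is an idea of Herman [16]. None of these spectral results is needed in the proofs.

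Organization of the paper: Section II describes the game. Section III states the method and proves convergence. Section IV proves the converse and the characterization, and Section V concludes.

## II. Formulations and Notations

The set of players is $\mathcal N=\{1,\dots,N\}$, with $N\ge2$. Player $i$ chooses $x_i\in K_i\subset\mathbb R^n$ to minimize $f_i(x_i,\bar x)$, where $\bar x=\sum_jx_j$. Let $K=\prod_iK_i$ and $\bar K=\sum_iK_i$, and define

$$F_i(x_i,u)=\nabla_1f_i(x_i,u)+\nabla_2f_i(x_i,u),\qquad \phi_i(x)=F_i(x_i,\bar x).$$

Thus $\phi=(\phi_1,\dots,\phi_N)$ collects the gradients of the costs with respect to the players' own decisions. The norm $\|\cdot\|$ is Euclidean, $|x|=\sum_i\|x_i\|$, and $\Pi$ denotes projection.

**Assumption 1.** *Each $K_i$ is nonempty, compact and convex. Each $f_i$ is continuously differentiable near $K_i\times\bar K$, and the cost of player $i$ is convex in $x_i$ when the other decisions are fixed.*

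Here, as in [1], estimates of $\bar x$ may leave $\bar K$. We therefore fix a continuous extension of $F_i$ to $K_i\times\mathbb R^n$, for instance $F_i(x_i,\Pi_{\bar K}[u])$.

**Assumption 2.** *We have $(\phi(x)-\phi(x'))^T(x-x')>0$ for all distinct $x,x'\in K$.*

The game is *strongly monotone* if this product is at least $\mu\|x-x'\|^2$ for some $\mu>0$. For $S\subseteq\mathcal N$, let

$$Z_S=\{x\in K:\ \phi_i(x)^T(y_i-x_i)\ge0\ \text{ for all } i\in S,\ y_i\in K_i\}.$$

This is the compact set on which all players in $S$ play best responses. A variational inequality with a continuous mapping on a nonempty compact convex set has a solution [17, Corollary 2.2.5]. Hence any decisions of the players outside $S$ can be completed to a point of $Z_S$. Under Assumptions 1 and 2, $Z_{\mathcal N}$ consists of the unique Nash equilibrium $x^*$.

## III. The Method and its Convergence

The players communicate over a digraph $G=(\mathcal N,\mathcal E)$, using one weight matrix $W_j$ for each $j\in\mathcal N$.

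**Assumption 3.** *The digraph $G$ is strongly connected.*

**Assumption 4.** *Each $W_j$ is nonnegative and column stochastic, with $[W_j]_{jj}=1$. For $l\ne j$ and $i\ne l$, we have $[W_j]_{il}>0$ exactly when $(l,i)\in\mathcal E$.*

Starting from $x^0\in K$ and $v_j^{i,0}=x_i^0$, player $i$ computes

$$\hat v_j^{i,k}=\sum_{l}[W_j]_{il}\,v_j^{l,k},\qquad j\in\mathcal N,\tag{1}$$

$$x_i^{k+1}=\Pi_{K_i}\big[x_i^k-\alpha_{i,k}F_i(x_i^k,\hat v_i^{i,k})\big],\tag{2}$$

$$v_j^{i,k+1}=\hat v_j^{i,k}+x_i^{k+1}-x_i^k,\qquad j\in\mathcal N.\tag{3}$$

This is the method of [1], except that the stepsize depends on $i$. To any sequence $\{x^k\}$ we associate the seminorms

$$E_0=|x^0|,\qquad E_{k+1}=\beta E_k+|x^{k+1}-x^k|,\tag{4}$$

with $\beta$ from the next lemma. The bound (6) is essentially the one in [1, Lemma 4].

**Lemma 1.** *Let Assumptions 3 and 4 hold. There are $\theta>0$, $\beta\in(0,1)$ and probability distributions $\pi_{il}$ on $\{0,1,\dots\}$ such that, for any real or complex sequence $\{x^k\}$, the updates (1) and (3) give*

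$$\hat v_i^{i,k}=x_i^k+\sum_{l\ne i}\sum_{d=0}^k\pi_{il}(d)\,x_l^{k-d},\tag{5}$$

$$\|\hat v_i^{i,k}-\bar x^k\|\le\theta E_k.\tag{6}$$

*Proof.* With $x^{-1}=0$, unrolling the recursion yields

$$\hat v_i^{i,k}=\sum_l\sum_{s=0}^k[W_i^{k-s+1}]_{il}\,(x_l^s-x_l^{s-1}).$$

The entry $[W_i^d]_{il}$ is the probability that a finite Markov chain started at $l$ is absorbed at $i$ within $d$ steps. It is nondecreasing in $d$ and equals $1$ for $l=i$. Since $i$ is reachable from every state, $1-[W_i^{d+1}]_{il}\le\theta\beta^d$ for suitable $\theta$ and $\beta$. This gives (6). Summation by parts gives (5) with $\pi_{il}(d)=[W_i^{d+1}]_{il}-[W_i^d]_{il}$. □

**Assumption 5.** *For every $i$, we have $\alpha_{i,k}\ge0$, $\alpha_{i,k}\to0$ and $\sum_k\alpha_{i,k}=\infty$.*

For an integer interval $I=[l,k)$, said to *end at* $k$, put $\tau_i(I)=\sum_{s\in I}\alpha_{i,s}$. We regard $\tau_i$ as the clock of player $i$. For $i\neq j$, let $T_{ij}$ be the piecewise linear function on $[0,\infty)$ that interpolates

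$$T_{ij}\big(\tau_i[0,k)+\tau_j[0,k)\big)=\tau_i[0,k),\qquad k\ge0.$$

It is nondecreasing and $1$-Lipschitz. Its *bending* and *mean bending* are

$$b_{ij}(s)=\max_{0\le\lambda\le1}\big|T_{ij}(s+\lambda)-(1-\lambda)T_{ij}(s)-\lambda T_{ij}(s+1)\big|,\qquad \bar b_{ij}=\limsup_{t\to\infty}\frac1t\int_0^tb_{ij}(s)\,ds.\tag{7}$$

**Assumption 6.** *For all $i\ne j$, we have $b_{ij}(s)\to0$ as $s\to\infty$.*

**Proposition 1.** *Under Assumption 5, each of the following implies $b_{ij}(s)\to0$:*

(a) *$\sum_k|\alpha_{i,k}-\alpha_{j,k}|<\infty$.*

(b) *The stepsizes are positive and $\alpha_{i,k}/\alpha_{j,k}$ has a limit in $[0,\infty]$.*

(c) *The stepsizes are positive and, for $l=i,j$, the difference $1/\alpha_{l,k+1}-1/\alpha_{l,k}$ has a finite limit $c_l$.*

*Proof.* In case (a), $T_{ij}(s)-s/2$ converges. In case (b), the slope $\alpha_{i,k}/(\alpha_{i,k}+\alpha_{j,k})$ of $T_{ij}$ converges. In case (c), $1/(k\alpha_{l,k})\to c_l$, so (b) applies unless $c_i=c_j=0$. In that event, $\log(\alpha_{i,k}/\alpha_{j,k})$ has increments $o(\alpha_{i,k}+\alpha_{j,k})$. The slope is a Lipschitz function of this logarithm, so its oscillation over unit windows tends to zero. □

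Each player can check condition (c) without knowing anything about the others. It holds, for example, for the pair $k^{-1/2}$ and $k^{-1/2-(\sin\log\log k)/4}$, $k\ge3$, whose ratio oscillates between $0$ and $\infty$.

The next lemma shows that two clocks are locally either proportional or uniformly separated.

**Lemma 2.** *Let Assumptions 5 and 6 hold. Let $I_m$ be intervals whose left ends tend to infinity, with $\tau_i(I_m)$ bounded. Let $J$ range over the subintervals of $I_m$.*

(a) *If $\tau_j(I_m)$ is bounded, then $\max_J|\tau_i(J)\tau_j(I_m)-\tau_j(J)\tau_i(I_m)|\to0$.*

(b) *If $\tau_j(I_m)\to\infty$, then $\max\{\tau_i(J):\tau_j(J)\le H\}\to0$ for every $H>0$.*

*Proof.* Let $s_m\to\infty$. By the Arzelà–Ascoli theorem, every subsequence of $T_{ij}(s_m+\cdot)-T_{ij}(s_m)$ has a further subsequence converging locally uniformly on $\mathbb R$. The limit is affine on each unit interval, and so it is linear, with some slope $\lambda\in[0,1]$.

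For (a), let $s_m$ be the reading of the clock $\tau_i+\tau_j$ at the left end of $I_m$. Along such a subsequence, $\tau_i(J)=\lambda(\tau_i(J)+\tau_j(J))+o(1)$ uniformly in $J$, and the claim follows.

If (b) fails, then along a subsequence there are $J_m\subseteq I_m$ with $\tau_j(J_m)\le H$ and $\tau_i(J_m)\ge c>0$. Taking $s_m$ at the left end of $J_m$ gives $\lambda>0$. Fix $R>0$. On the clock $\tau_i+\tau_j$, the interval $I_m$ eventually covers $[s_m-R,s_m]$ or $[s_m,s_m+R]$. Hence $\tau_i(I_m)\ge\lambda R-o(1)$ along the subsequence. Since $R$ is arbitrary, this contradicts boundedness. □

We now show that a group of players that is much faster than the rest reaches an equilibrium among its members.

**Lemma 3.** *Let Assumptions 1–6 hold, and let $S\subseteq\mathcal N$. Suppose that $l_m\to\infty$, that $\tau_i[l_m,k_m)\to\infty$ for $i\in S$, and that $\tau_i[l_m,k_m)\to0$ for $i\notin S$. Then every limit point of $\{x^{k_m}\}$ lies in $Z_S$.*

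*Proof.* By (5) the estimates $\hat v_i^{i,k}$ are bounded, so $\|x_i^{k+1}-x_i^k\|\le C\alpha_{i,k}$ for some $C$. Thus $E_k\to0$, and (6) and uniform continuity on compact sets give

$$F_i(x_i^k,\hat v_i^{i,k})-\phi_i(x^k)\to0.\tag{8}$$

We use induction on the size of $S$. The case $S=\emptyset$ is trivial. Let $S\neq\emptyset$, and pass to a subsequence with $x^{k_m}\to x^\infty$.

*Step 1: slow and fast players.* Let $J_m$ be the shortest interval ending at $k_m$ with $\tau_i(J_m)\ge1$ for all $i\in S$. Along a further subsequence, $\tau_i(J_m)\to a_i\in[1,\infty]$ for $i\in S$. Since the stepsizes vanish, some player in $S$, say player $1$, has $a_1=1$. Put $A=\{i\in S:a_i<\infty\}$ and $B=S\setminus A$.

Fix $H>1$. Let $I_m$ and $I_m'$ be the shortest intervals ending at $k_m$ with $\tau_1(I_m)\ge H$ and $\tau_1(I'_m)\ge H+1$. For large $m$,

$$J_m\subseteq I_m\subseteq I'_m\subseteq[l_m,k_m).$$

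For $i\in A$, the sequence $\tau_i(I_m')$ is bounded, since otherwise Lemma 2(b) would give $\tau_1(J_m)\to0$ along a subsequence. Lemma 2(a) with $J=J_m$ gives $\tau_i(I_m')\to a_i(H+1)$. Applying it again,

$$\tau_i(J)=a_i\tau_1(J)+o(1)\quad\text{uniformly in }J\subseteq I'_m,\qquad i\in A.\tag{9}$$

*Step 2: the fast players.* For $j\in B$ we have $\tau_j(I_m')\to\infty$. By Lemma 2(b), there are positive $\eta_m\to0$ such that

$$\min\{\tau_j(J):J\subseteq I_m',\ \tau_1(J)\ge\eta_m\}\to\infty,\qquad j\in B.$$

Take any $k_m'\in I_m\cup\{k_m\}$. The shortest interval ending at $k'_m$ with $\tau_1\ge\eta_m$ eventually lies in $I_m'$. By (9), it satisfies the hypothesis of the lemma for the smaller set $B$. The players outside $S$ move by $o(1)$ during $I_m'$. The induction hypothesis therefore yields

$$\max_{k\in I_m\cup\{k_m\}}\operatorname{dist}(x^k,Y)\to0,\qquad Y=\{x\in Z_B:\ x_i=x_i^\infty\text{ for }i\notin S\}.\tag{10}$$

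In particular, $x^\infty\in Y$.

If $x,x'\in Y$ have the same components in $A$, then $(\phi(x)-\phi(x'))^T(x-x')\le0$, so $x=x'$. Since $Y$ is compact, a point of $Y$ is a uniformly continuous function of its components in $A$.

*Step 3: the slow players.* Choose $z\in Z_S$ with $z_i=x_i^\infty$ for $i\notin S$, and define

$$g_i(x)=\phi_i(x)^T(x_i-z_i),\qquad g=\sum_{i\in A}g_i,\qquad V(x)=\sum_{i\in A}\frac{\|x_i-z_i\|^2}{a_i}.$$

On $Y$ we have $g_j\le0$ for $j\in B$. Hence, for $x\in Y\setminus\{z\}$,

$$g(x)\ge\sum_{i\in S}g_i(x)\ge(\phi(x)-\phi(z))^T(x-z)>0.\tag{11}$$

This also forces $V(x)>0$ at such points. By (8) and the nonexpansiveness of the projection,

$$\|x_i^{k+1}-z_i\|^2\le\|x_i^k-z_i\|^2-2\alpha_{i,k}g_i(x^k)+o(\alpha_{i,k}).$$

We claim that, uniformly in $l\in I_m$,

$$V(x^{k_m})\le V(x^l)-2\sum_{k=l}^{k_m-1}\alpha_{1,k}\,g(x^k)+o(1).\tag{12}$$

It suffices to justify replacing $\alpha_{i,k}/a_i$ by $\alpha_{1,k}$ in the sum. Let $\varepsilon>0$. By (9), (10) and the uniform continuity in Step 2, there is $\eta>0$ such that, for large $m$, each $g_i(x^k)$ oscillates by at most $\varepsilon$ on every $J\subseteq I_m$ with $\tau_1(J)\le2\eta$. Split $[l,k_m)$ into at most $H/\eta+2$ such intervals and use (9) on each. The total replacement error is $O(H\varepsilon)+o(1)$, which proves (12).

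Suppose that $x^\infty\ne z$. Put

$$\nu=\tfrac12V(x^\infty),\qquad c=\tfrac12\min\{g(x):x\in Y,\ V(x)\ge\nu\}.$$

Both numbers are positive by (11), and neither depends on $H$. We may thus take $H$ with $2cH>\max_KV$. By (10), for large $m$ we have $g(x^k)\ge c$ whenever $k\in I_m$ and $V(x^k)\ge\nu$.

If $V(x^k)\ge\nu$ throughout $I_m$, then (12) makes $V(x^{k_m})$ negative for large $m$. Otherwise, apply (12) at the last $l\in I_m$ with $V(x^l)<\nu$. This gives $V(x^{k_m})\le\nu+o(1)$, whereas $V(x^{k_m})\to2\nu$. Hence $x^\infty=z\in Z_S$. □

**Theorem 1.** *Let Assumptions 1–6 hold. For every $x^0\in K$, the iterates of (1)–(3) converge to the Nash equilibrium $x^*$, and $\hat v_i^{i,k}\to\bar x^*$ for all $i$.*

*Proof.* Choose $l_k\to\infty$ so slowly that $\tau_i[l_k,k)\to\infty$ for all $i$. By Lemma 3 with $S=\mathcal N$, the bounded sequence $\{x^k\}$ has $x^*$ as its only limit point. The second claim follows from (6) and $E_k\to0$. □

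**Remark.** *A common stepsize has $b_{ij}\equiv0$, so Theorem 1 contains [1, Theorem 1]. Convergence of the decisions uses the network only through (8), and so it holds for any estimation scheme with that property. The argument concerns a single trajectory, so the stepsizes may be adaptive. For example, the AdaGrad-type rule*

$$\alpha_{i,k}=c_i\Big(\log(k+2)+\sum_{l\le k}\|F_i(x_i^l,\hat v_i^{i,l})\|^2\Big)^{-1/2},\qquad c_i>0,$$

*satisfies Assumption 5 and Proposition 1(c), because the gradients are bounded.*

## IV. Necessity of the Averaged Condition

From now on the stepsize sequences are fixed in advance. Suppose that some pair, say $(1,2)$, has positive mean bending. Put $\sigma_k=\alpha_{1,k}+\alpha_{2,k}$ and $s_k=\sum_{l<k}\sigma_l$. For $\mu>0$ and $z\in\mathbb C$, consider the scalar recursions

$$x_1^{k+1}=x_1^k-\alpha_{1,k}(\mu x_1^k+z\tilde x_2^k),\qquad x_2^{k+1}=x_2^k-\alpha_{2,k}(\mu x_2^k-z\tilde x_1^k),\tag{13}$$

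where $\tilde x_2^k=\sum_{d\le k}\pi_{12}(d)x_2^{k-d}$ and $\tilde x_1^k=\sum_{d\le k}\pi_{21}(d)x_1^{k-d}$. The solution is $x^k=M_k(z)x^0$, where $M_k$ is a $2\times2$ matrix polynomial. Lemma 1 gives $|\tilde x_i^k-x_i^k|\le\theta E_k$. Hence

$$|x^{k+1}-x^k|\le C\sigma_k(|x^k|+E_k),\tag{14}$$

with $C$ uniform for bounded $z$. By (4) and (14), $\|M_k(z)\|\le e^{O(1+s_k)}$ uniformly for bounded $z$.

We use the following standard facts on harmonic measure [18]. Let $U$ be the pointwise upper limit of subharmonic functions on $\mathbb C$ that are uniformly bounded above on compact sets. Let $\Omega$ be a disc, half-disc or quarter-disc of radius $R$ centered at $0$. By the sub-mean inequality and Fatou's lemma,

$$U(z)\le\int_{\partial\Omega}U\,dm_z,\qquad z\in\Omega,\tag{15}$$

where the harmonic measure $m_z$ has the same null sets as arc length. For fixed $z$ and $R\to\infty$, the circular arc has measure $O(R^{-1})$ in a half-disc and $O(R^{-2})$ in a quarter-disc.

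**Lemma 4.** *Let Assumptions 3–5 hold and let $\bar b_{12}>0$. There is $\mu>0$, with $\mu\sigma_k<1$ for all $k$, such that $\sup_k\|M_k(\omega)\|=\infty$ for a set of real $\omega$ of positive measure.*

*Proof.* Choose $y\in(0,1)$ with $28y<\bar b_{12}$ and $y^3\sup_k\sigma_k<1$, and set $\mu=y^3$. Suppose that $M_k(\omega)$ is bounded for almost every real $\omega$. For $s_k\ge1$ and a positive sequence $w$, define

$$L_k(z)=\frac{\log^+\|M_k(z)\|}{s_k},\qquad Q_k(w)=\frac1{2s_k}\sum_{l<k}\Big(\alpha_{1,l}w_l+\frac{\alpha_{2,l}}{w_l}\Big).$$

The functions $L_k$ are subharmonic and uniformly bounded on compact sets.

*Step 1: a lower bound at an imaginary parameter.* Let $\iota=\sqrt{-1}$, $z=\iota y$ and $x^0=(1,\iota)$. Then $x^k=(p_k,\iota q_k)$, where

$$p_{k+1}=(1-\mu\alpha_{1,k})p_k+y\alpha_{1,k}\tilde q_k,\qquad q_{k+1}=(1-\mu\alpha_{2,k})q_k+y\alpha_{2,k}\tilde p_k.$$

The weights $\pi_{il}(d)$ are nonnegative, so $p_k,q_k>0$ and $|x^{k+1}|\ge(1-\mu\sigma_k)|x^k|$. With (4) and (14), this gives

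$$\frac{E_{k+1}}{|x^{k+1}|}\le(\beta+o(1))\frac{E_k}{|x^k|}+o(1).$$

Thus $E_k=o(|x^k|)$. Writing $r_k=q_k/p_k$, we obtain

$$\frac{p_{k+1}}{p_k}=1+\alpha_{1,k}\big(yr_k-\mu+o(1+r_k)\big),\qquad \frac{q_{k+1}}{q_k}=1+\alpha_{2,k}\big(y/r_k-\mu+o(1+1/r_k)\big).\tag{16}$$

For large $k$, it follows that $r_{k+1}\le r_k$ if $r_k\ge2y/\mu$, and $r_{k+1}\le r_k+o(1)$ otherwise. So $r_k$ is bounded, and by symmetry so is $1/r_k$. Taking logarithms in (16), summing, and using $|x^k|\ge\sqrt{p_kq_k}$, we get

$$L_k(\iota y)\ge yQ_k(r)-\mu/2-o(1).\tag{17}$$

Relation (16) also gives $r_{k+1}-r_k=O(\sigma_k)$. Put $\vartheta_k=1/(1+r_k^2)$. The derivative of $1/(1+r^2)$ with respect to $\log r$ has absolute value at most $1/\max(r,1/r)$. Hence, for large $k$,

$$|\vartheta_{k+1}-\vartheta_k|\le(y+\mu+o(1))\sigma_k\le3y\sigma_k.\tag{18}$$

*Step 2: an upper bound at every parameter.* Fix $h\in(0,y)$. Divide time into consecutive blocks $J$, each as short as possible subject to $\sigma(J):=\sum_{k\in J}\sigma_k\ge h$. Eventually $\sigma(J)\le2h$. Put $a_J=\tau_1(J)/\sigma(J)$, and on $J$ let $w_k$ equal

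$$w_J=\sqrt{(1-a_J+h)/(a_J+h)}.$$

These values lie in $[1/\kappa,\kappa]$, where $\kappa=\sqrt{1+1/h}$, and

$$\tfrac12\big(a_Jw_J+(1-a_J)/w_J\big)\le\sqrt{a_J(1-a_J)}+\sqrt{2h}.\tag{19}$$

Let $\|x\|_w^2=w|x_1|^2+|x_2|^2/w$. Expanding this square and using $2|x_1||x_2|\le\|x\|_w^2$, we find that every solution of (13) satisfies

$$\|x^{k+1}\|_{w_k}\le\Big(1+\frac{|z|}2\Big(\alpha_{1,k}w_k+\frac{\alpha_{2,k}}{w_k}\Big)+C\sigma_k^2\Big)\|x^k\|_{w_k}+C\sigma_kE_k.$$

Here $C$ may depend on $z$ and $h$. Fix $\varepsilon\in(0,1)$. By (4) and (14), for large $k$ one step with the weight held fixed multiplies $\|x^k\|_{w_k}+\varepsilon E_k$ by at most

$$1+\frac{|z|}2\Big(\alpha_{1,k}w_k+\frac{\alpha_{2,k}}{w_k}\Big)+C'\varepsilon\sigma_k,$$

with $C'$ independent of $\varepsilon$. A change of weight costs a factor of at most $\kappa$, and at most $s_k/h$ changes occur by time $k$. Since $\varepsilon$ is arbitrary,

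$$L_k(z)\le|z|Q_k(w)+C_h+o(1),\qquad C_h=h^{-1}\log\kappa.\tag{20}$$

*Step 3: a Phragmén–Lindelöf argument.* Let

$$U(z)=\limsup_k\big(L_k(z)-Q_k(w)\operatorname{Im}z\big).$$

By our supposition, $U\le0$ almost everywhere on $\mathbb R$. By (20), $U\le C_h$ on the positive imaginary axis, and $U(z)\le C_h+\kappa|z|$ in the upper half-plane. Applying (15) to quarter-discs and letting $R\to\infty$ gives $U\le C_h$ in the open upper half-plane. Applying it next to half-discs gives $U(\iota y)\le0$. Together with (17), this yields

$$\limsup_k\big(Q_k(r)-Q_k(w)\big)\le y^2/2.\tag{21}$$

*Step 4: the mean bending is small.* For $a\in[0,1]$ and $r>0$, the Cauchy–Schwarz inequality gives $\sqrt a\,r+\sqrt{1-a}\le\sqrt{1+r^2}$. Therefore

$$\Big(a-\frac1{1+r^2}\Big)^2\le\frac{(\sqrt a\,r-\sqrt{1-a})^2}{1+r^2}\le\frac12\Big(ar+\frac{1-a}r\Big)-\sqrt{a(1-a)}.\tag{22}$$

Define step functions $a(s)$ and $\vartheta(s)$ on the clock $s$. On the span of a block $J$, they equal $a_J$ and the first value of $\vartheta_k$ in $J$, respectively. On late blocks $r_k$ varies by $O(h)$, with a constant independent of $h$. By (19), (21) and (22),

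$$\limsup_{t\to\infty}\frac1t\int_0^t(a-\vartheta)^2\,ds\le\frac{y^2}2+O(\sqrt h).$$

Choose $h$ so that the right side is at most $y^2$. The upper mean of $|a-\vartheta|$ is then at most $y$.

The function $T_{12}(s)-\int_0^sa$ is $1$-Lipschitz and vanishes at block ends, so it is eventually bounded by $2h$ in absolute value. By (18), $\vartheta$ eventually oscillates by at most $9y$ on unit windows. For large $s$ and $\lambda\in[0,1]$, it follows that

$$|T_{12}(s+\lambda)-T_{12}(s)-\lambda\vartheta(s)|\le13y+\int_s^{s+1}|a-\vartheta|.$$

The bending $b_{12}(s)$ is at most twice the right side. Hence $\bar b_{12}\le28y$, contrary to the choice of $y$. □

Linear instability does not by itself exclude convergence of the constrained iterates. The next proof supplies that step.

**Theorem 2.** *Let Assumptions 3–5 hold, and suppose that $\bar b_{ij}>0$ for some $i\ne j$. Then there is a strongly monotone game with $n=1$, satisfying Assumption 1 and having smooth Lipschitz mappings $F_i$, in which the iterates of (1)–(3) fail to converge to $x^*$ for some $x^0\in K$.*

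*Proof.* Let the pair be $(1,2)$, and take $\mu$ from Lemma 4.

*Step 1: the game.* Let $P(z)=\limsup_kk^{-1}\log|\det M_k(z)|$. Since $s_k=o(k)$, we have $P\le0$. Also $P(0)=0$, because

$$\det M_k(0)=\prod_{l<k}(1-\mu\alpha_{1,l})(1-\mu\alpha_{2,l}).$$

If $P$ were negative on a real set of positive measure, then (15) on half-discs would make it negative at all nonreal points. Then (15) on a disc would give $P(0)<0$. Hence $P=0$ almost everywhere on $\mathbb R$. Fix a real $\omega$ for which $P(\omega)=0$ and $M_k(\omega)$ is unbounded. Below, (13) is taken with $z=\omega$.

Let $\chi$ be smooth, odd and nondecreasing, with $\chi=0$ on $[-\frac12,\frac12]$ and $\chi(\frac34)\ge|\omega|$. Set $K_1=K_2=[-1,1]$ and

$$f_1=\frac\mu2x_1^2+\int_0^{x_1}\!\chi+\omega x_1(u-x_1),\qquad f_2=\frac\mu2x_2^2+\int_0^{x_2}\!\chi-\omega x_2(u-x_2).$$

For $l>2$, set $K_l=\{0\}$ and $f_l=0$. For all real $u$ we use

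$$F_1=\mu x_1+\chi(x_1)+\omega(u-x_1),\qquad F_2=\mu x_2+\chi(x_2)-\omega(u-x_2).$$

This game is $\mu$-strongly monotone, with $x^*=0$. By (5), the method coincides with (13) while the iterates stay in $[-\frac12,\frac12]^2$.

For all large $k$ the projection is inactive, whatever the initial point. Indeed, $|\tilde x_i^k|\le1$, so the unprojected steps eventually have length at most $\frac14$, and they point inward when $|x_i^k|\ge\frac34$.

*Step 2: invariant cones.* Enlarge $C$ so that (14) also holds when $\mu$ in (13) is replaced by $\mu+\chi'(t_{i,k})$, for arbitrary $t_{i,k}\in[-1,1]$. For $c\in\{\frac12,1\}$ and all large $k$, relations (4) and (14) give

$$E_k\le c|x^k|\quad\Longrightarrow\quad E_{k+1}\le c|x^{k+1}|\ \text{ and }\ |x^{k+1}|\ge\tfrac12|x^k|.\tag{23}$$

Suppose that a solution of (13) with $x^0\ne0$ had $E_k\ge\frac12|x^k|$ for all large $k$. Then $E_{k+1}\le(\beta+3C\sigma_k)E_k$, so this solution would decay geometrically. As $\|M_k(\omega)\|\le e^{o(k)}$, this would give $P(\omega)<0$.

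Hence every nonzero solution has $E_k<\frac12|x^k|$ at arbitrarily late times. This is an open condition on $x^0$. By (23) and compactness of the unit circle, there is $k_0$ such that all real solutions satisfy $E_{k_0}\le\frac12|x^{k_0}|$. We take $k_0$ so large that, for $k\ge k_0$, (23) holds and the projection is inactive.

*Step 3: a plane of bounded solutions.* Let $O$ be an open disc about $0$, so small that iterates started in $O$ stay in $(-\frac12,\frac12)^2$ through time $k_0$. Every iterate is a smooth function of $x^0\in O$. Suppose that all these trajectories converge to $0$. By Baire's theorem, there are an open disc $O'\subseteq O$ and $k_1\ge k_0$ such that all trajectories from $O'$ lie in $[-\frac12,\frac12]^2$ for $k\ge k_1$.

The real sequences satisfying (13) for $k\ge k_1$ form a finite-dimensional space, since they are determined by their terms up to $k_1$. The bounded ones form a subspace, which is therefore closed. This subspace contains the differences of trajectories from $O'$. It thus contains the two-dimensional space $\mathcal V$ of directional derivatives of the trajectory at the center of $O'$.

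Each $\xi\in\mathcal V$ solves (13) up to time $k_0$, and afterwards solves it with $\mu$ replaced by $\mu+\chi'(x_i^k)$. By Step 2,

$$\beta^k|\xi^0|\le E_k(\xi)\le\tfrac12|\xi^k|,\qquad k\ge k_1.$$

So $\xi\mapsto\xi^k$ is a bijection from $\mathcal V$ onto $\mathbb R^2$ for every $k\ge k_1$.

*Step 4: contradiction.* Let $\zeta$ be an unbounded real solution of (13). Given $k\ge k_1$, choose $\xi\in\mathcal V$ with $\xi^k=\zeta^k$. We must have $|\zeta^{k_1}-\xi^{k_1}|\le E_{k_1}(\zeta-\xi)$, since otherwise (23) would keep $\zeta-\xi$ nonzero from time $k_1$ on. Consequently,

$$|\xi^{k_1}|\le|\zeta^{k_1}|+E_{k_1}(\zeta)+\tfrac12|\xi^{k_1}|.$$

Thus $\xi$ lies in a bounded subset of $\mathcal V$ that does not depend on $k$. Since $\mathcal V$ is a finite-dimensional space of bounded sequences, $\zeta^k=\xi^k$ is bounded in $k$, a contradiction. □

**Remark.** *Fix $\varepsilon\in(0,\frac12]$ and let*

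$$\alpha_{1,k}=\frac{1+\varepsilon\sin\log(k+1)}{k+1},\qquad \alpha_{2,k}=\frac{1-\varepsilon\sin\log(k+1)}{k+1}.$$

*Both sequences are nonincreasing, nonsummable and square-summable. The slope of $T_{12}$ is $\frac12+\frac\varepsilon2\sin\frac{s-c}2+o(1)$ for a constant $c$, so $\bar b_{12}>0$. By Theorem 2 the method fails in some game, however small $\varepsilon$ is.*

We say that the players have *comparable speeds* if there is $\Lambda\ge1$ such that $\tau_i(I)\le\Lambda(\tau_j(I)+1)$ for all players $i,j$ and all intervals $I$. Bounded stepsize ratios are a special case.

**Theorem 3.** *Let Assumptions 3–5 hold, and let the players have comparable speeds. The following are equivalent:*

(a) *$\bar b_{ij}=0$ for all $i\ne j$.*

(b) *In every strongly monotone game that satisfies Assumption 1 and has each $F_i$ Lipschitz on $K_i\times\mathbb R^n$, the iterates converge to $x^*$ from every $x^0\in K$.*

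*When they hold, each such trajectory satisfies $\|x^k-x^*\|\le C\exp(-c\sum_i\tau_i[0,k))$ for some $C,c>0$.*

*Proof.* Theorem 2 shows that (b) implies (a). Assume (a), and put $\gamma_k=\sum_i\alpha_{i,k}$ and $\gamma(I)=\sum_{k\in I}\gamma_k$. Write

$$d^k=x^k-x^*,\quad \Delta^k=x^{k+1}-x^k,\quad \psi_i^k=\phi_i(x^*)^Td_i^k\ge0,\quad h_i^k=F_i(x_i^k,\hat v_i^{i,k})-\phi_i(x^*).$$

By (6), $h_i^k=\phi_i(x^k)-\phi_i(x^*)+O(E_k)$. Testing the projection inequality for (2) at $x_i^*$ and at $x_i^k$, and using Young's inequality, gives

$$\|d_i^{k+1}\|^2\le\|d_i^k\|^2-2\alpha_{i,k}\psi_i^{k+1}-2\alpha_{i,k}(h_i^k)^Td_i^k+\alpha_{i,k}^2\|h_i^k\|^2,\tag{24}$$

$$\|\Delta_i^k\|^2\le2\alpha_{i,k}(\psi_i^k-\psi_i^{k+1})+\alpha_{i,k}^2\|h_i^k\|^2.\tag{25}$$

Let $D_k=\|d^k\|^2+\sum_i\psi_i^k+E_k^2$. From (4), (24) and (25),

$$\psi_i^{k+1}\le\psi_i^k+\tfrac12\alpha_{i,k}\|h_i^k\|^2,\qquad E_{k+1}^2\le\beta E_k^2+C\gamma_kD_k,\qquad D_{k+1}\le(1+C\gamma_k)D_k.\tag{26}$$

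*Step 1: most blocks are good.* Fix $H\ge4N\Lambda$ and $\delta>0$. Below, constants $C$ depend on neither of these, and constants $C_H$ do not depend on $\delta$. Divide time into consecutive shortest blocks $I=[l,m)$ with $\gamma(I)\ge H$. Eventually $\gamma(I)\le H+1$.

By comparability, any interval $J$ with $\gamma(J)\ge H/2$ has $\tau_i(J)\ge\gamma(J)/(2N\Lambda)\ge1$. In particular, the shares $a_i=\tau_i(I)/\gamma(I)$ lie in $[1/(2N\Lambda),1]$. Call $I$ *good* if

$$|\tau_i[l,k)-a_i\gamma[l,k)|\le\delta\qquad\text{for all }i\text{ and }l\le k\le m.$$

On the clock $\tau_i+\tau_j$, a late block spans an interval of length between $2$ and $H+1$. There is $\delta'>0$ such that, if the integral of $b_{ij}$ over this span is at most $\delta'$, then $T_{ij}$ is within $\delta/N$ of its chord there. Otherwise the Arzelà–Ascoli theorem would give a nonaffine limit that is affine on every unit subinterval.

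The chord estimate implies $|a_j\tau_i[l,k)-a_i\tau_j[l,k)|\le\delta/N$. If it holds for all pairs, summing over $j$ shows that $I$ is good. By (a), only $o(M)$ of the first $M$ blocks are not good.

*Step 2: good blocks contract.* On every block, (26) gives $D_k\le C_HD_l$ for $l\le k\le m$. As $l\to\infty$, it also gives $E_k^2\le(\beta^{k-l}+o(1))D_l$. Hence

$$E_m^2+\sum_{k\in I}\big(\gamma_kE_k^2+\gamma_kE_k\|d^k\|+\gamma_k^2\|h^k\|^2\big)=o(1)D_l.\tag{27}$$

Divide (25) by $\alpha_{i,k}$, omitting zero steps, and sum over $I$. The Cauchy–Schwarz inequality then gives $\sum_{k\in I}\|\Delta^k\|\le C_H\sqrt{D_l}$. Therefore the sequence

$$g_i^k=(\phi_i(x^k)-\phi_i(x^*))^Td_i^k$$

has absolute value and total variation at most $C_HD_l$ on $I$.

Let $I$ be good, and put $V_k=\sum_i\|d_i^k\|^2/a_i$. Divide (24) by $a_i$ and sum over the players and over $[k,m)$. By summation by parts, replacing $\alpha_{i,s}/a_i$ by $\gamma_s$ in front of $g_i^s$ costs at most $C_H\delta D_l$. Since $\sum_ig_i^s\ge\mu\|d^s\|^2$, we obtain, for every $k\in I$,

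$$V_m+2\mu\sum_{s=k}^{m-1}\gamma_s\|d^s\|^2+2\sum_i\sum_{s=k}^{m-1}\alpha_{i,s}\psi_i^{s+1}\le V_k+\rho D_l,\tag{28}$$

where $\rho=C_H\delta+o(1)$. For small $\delta$ and late blocks, $\rho\le1$.

Taking $k=l$ gives $\sum_{s\in I}\gamma_s\|d^s\|^2\le CD_l$. So some $k\in I$ with $\gamma[l,k)\le H/2$ has $V_k\le CD_l/H$. For this $k$, the left side of (28) is at most $(C/H+\rho)D_l$. Since $\tau_i[k,m)\ge1$, each $\psi_i^s$ obeys the same bound at some $s\in(k,m]$. Its subsequent increase is at most $C(1/H+\rho+o(1))D_l$, by (26)–(28). Altogether,

$$D_m\le C\big(1/H+C_H\delta+o(1)\big)D_l.$$

Choose $H$ large and then $\delta$ small. Every late good block then halves $D$, and any other block multiplies it by at most $C_H$. After $M$ blocks, $D$ is at most $2^{-M+o(M)}D_0$. Together with the bound $D_k\le C_HD_l$ within blocks, this proves (b) and the rate. □

## V. Conclusions and Future Work

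The method of [1] does not need a common stepsize. With vanishing, nonsummable stepsizes, it converges in strictly monotone games on compact convex sets whenever the bending of each pair of clocks tends to zero. Each player can secure this through a condition on its own sequence. The averaged form of the condition is necessary. For comparable speeds, it is also sufficient in strongly monotone games with Lipschitz gradients.

It remains open which bending on time sets of density zero can be tolerated by all strictly monotone games. Other open directions are an exact criterion without comparable speeds and an extension to noisy gradients.
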